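# Exact Unlearning for Every Hypothesis Class: Optimal Rates and a Reduction to Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ullah, Mai, Rao, Rossi and Arora showed that a smooth convex model can be unlearned exactly while being retrained on only a $\rho$ fraction of requests. We determine the price of this guarantee for every bounded hypothesis class, with no convexity or smoothness. For regression under the absolute loss, including binary classification, the minimax excess risk from $n$ samples is, up to logarithmic factors,
$$\sup_{\gamma>0}\ \gamma\cdot\min\Big\{1,\ \sqrt{\frac{\mathrm{fat}(\gamma)}{n}}+\frac{\mathrm{fat}(\gamma)}{\rho n}\Big\},$$
where $\mathrm{fat}$ is the fat-shattering dimension. The upper bound holds for all Lipschitz losses, and an analogous formula governs regularized empirical risk minimization (ERM) with any bounded loss. We also reduce exact unlearning to ordinary training. For every class of VC dimension $d$, we keep the optimal risk $O(\sqrt{d/n})$ while making $\tilde O(d^{3/2}/\sqrt n)$ expected calls to an ERM oracle per insertion or deletion.

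## 1 Introduction

A person who withdraws a record from a dataset may expect its influence on trained models to be withdrawn too. *Exact unlearning* is the strongest form of this requirement: after the request, everything the system stores must be distributed as if the record had never been present [GGVZ19]. Retraining meets the requirement, at the cost of one training run per request.

Ullah et al. [UMR+21] proposed a general way to pay less. Suppose that one edit changes the law of the trained model by at most $\rho$ in total variation (TV). Then the old and new laws can be coupled so that the model is kept with probability $1-\rho$. They designed stable algorithms and couplings for smooth convex losses, and left three questions. What is the best accuracy of a TV-stable learner? Can a maximal coupling be sampled efficiently? What happens beyond smooth convex losses?

Their principle makes sense for any learning problem, and we study the three questions in that generality.

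**Problem statement (informal).** We are given a hypothesis class, a dataset of about $n$ records, and a stream of insertions and deletions. We must unlearn exactly, retrain with probability at most $\rho$ per request, and do very little work on the other requests. How small can the excess risk be, and can a standard training routine achieve it?

### 1.1 Our contributions

**The optimal rate.** We show that the price of retraining with probability $\rho$ is
$$\sup_{\gamma>0}\gamma\min\{1,\mathrm{fat}(\gamma)/(\rho n)\},$$
up to logarithmic factors (Theorems 1 and 2). The lower bound applies to all TV-stable learners. The upper bound comes with an unlearning algorithm that decides to keep the model using one table lookup and a few coin flips.

**When unlearning is statistically free.** Suppose $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$. If $p<2$, a polynomially small retraining probability is compatible with the optimal statistical rate, and we find the exact exponent. If $p\ge2$, no stable learner improves by more than logarithmic factors on training with a random $\rho$ fraction of the data.

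**A reduction to ERM.** For every loss class of pseudo-dimension $d$, we obtain excess empirical risk $\alpha$ with $\tilde O(d^2/(\alpha n))$ expected oracle calls per edit (Theorem 3). For classification the oracle is plain weighted ERM. The main tool is a *renewal coupling*, which usually certifies that a nonconvex optimizer would select the same cell after the edit, without running the optimizer.

### 1.2 Related work

**Unlearning.** Ullah and Arora [UA23] improved the convex rates of [UMR+21] and treated nonsmooth losses and generalized linear models. Nguyen-Tang and Arora [NA26] applied TV stability to reinforcement learning. Regehr, Kamath and Lowy [RKL26] studied minimax rates for approximate unlearning with strongly convex losses. Sharding [BCC+21] applies to any learner, but gives no general guarantee of preserving the statistical rate. Ghazi et al. [GKK+23] studied the memory needed to unlearn concept classes.

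**Stable and private learning.** The closest statistical result is due to Dagan and Feldman [DF20]. To obtain stable predictions, they build a cover from a random subsample and select from it by the exponential mechanism [MT07], as in learning with public data [BNS13, ABM19]. For binary classes, the rate $\sqrt{d/n}+d/(\rho n)$ and its near-optimality are essentially theirs; see also [DF18]. Their algorithm enumerates the cover.

Ullah et al. [UMB+24] used a single cover for private learning of real-valued classes with public data. In our setting a single cover gives about $\inf_\gamma\{\gamma+\mathrm{fat}(\gamma)/(\rho n)\}$. For every $0<p<2$, our rate is polynomially better than both this bound and subsampling. At $p=1$, both give $(\rho n)^{-1/2}$, whereas the optimal rate is $\tilde\Theta(1/(\rho n))$.

**Techniques.** Chaining has been combined with exponential weights in online learning [CL99], and with noise addition in private query release [BBNS19]. Our clipping is related to the truncation in Ossiander's bracketing argument [Oss87].

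Our oracle algorithm builds on perturbed optimization [KV05]. Shifting the noise towards the current solution is the privacy argument of Neel, Roth and Wu [NRW19], who assume a small separating set. Block et al. [BBD+24] use public samples instead. Neither paper considers updates. The lazy leader of Kalai and Vempala [KV05] avoids oracle calls by absorbing each new loss into the noise. That is unavailable here, because the loss of an edited record need not lie in the span of the perturbations.

## 2 Problem setup and preliminaries

We write $\lesssim$ for inequality up to a universal constant. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$, where $n\ge2$.

### 2.1 Streaming edit requests and exact unlearning

A dataset $S$ is a finite set of records with values in $\mathcal Z$. Records have identifiers, so values may repeat. An edit inserts or deletes one record. We use the streaming model of [UMR+21]: all datasets have size in $[n/2,2n]$, and the algorithms have access to the dataset. The stream is fixed in advance.

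A learning algorithm $\mathbf A$ produces a *state*, consisting of a model and all auxiliary stored variables. An unlearning algorithm $\mathbf U$ updates this state.

**Definition 1 (Exact unlearning).** The pair $(\mathbf A,\mathbf U)$ is exact if, for every edit from $S$ to $S'$, applying $\mathbf U$ to $\mathbf A(S)$ gives a state with the law of $\mathbf A(S')$.

By induction, exactness and bounds on the expected cost of one edit hold at every position of the stream.

### 2.2 Risk minimization

Let $\mathcal H=\{h_w:w\in\mathcal W\}$ be any class of functions $\mathcal Z\to[0,1]$. Let $f:\mathcal W\times\mathcal Z\to[0,1]$ be a loss satisfying
$$|f(w,z)-f(w',z)|\le|h_w(z)-h_{w'}(z)|.\tag{1}$$
In supervised learning, $z=(x,y)$, the prediction $h_w$ depends only on $x$, and (1) holds for every $1$-Lipschitz loss. Any bounded loss also fits, by taking $h_w=f(w,\cdot)$.

For a known regularizer $r:\mathcal W\to[0,\infty)$, put
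$$\hat F_S(w)=\frac1n\sum_{z\in S}f(w,z)+r(w).$$
The excess empirical risk of $w$ is $\hat F_S(w)-\inf\hat F_S$. For population risk we take $r=0$, draw $n$ independent records from a distribution $\mathcal D$, and use $F(w)=\mathbb E_{\mathcal D}f(w,z)$ in place of $\hat F_S$. Population statements carry the usual measurability assumptions.

Points $z_1,\dots,z_k$ are *$\gamma$-shattered* if there are $t_1,\dots,t_k$ such that, for every $s\in\{\pm1\}^k$, some $w$ satisfies $s_i(h_w(z_i)-t_i)\ge\gamma$ for all $i$. The supremum of such $k$ is $\mathrm{fat}(\gamma)$.

Let $\mathcal N(\gamma,k)$ be the number of sup-norm balls of radius $\gamma$ needed to cover $\{(f(w,z_i))_{i\le k}:w\in\mathcal W\}$, maximized over $z_1,\dots,z_k$. By (1), a cover of $\mathcal H$ gives a cover of the losses of the same size. The bound of Alon et al. [ABCH97], together with the trivial grid cover, therefore gives
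$$\ln\mathcal N(\gamma,k)\lesssim1+\min\{\mathrm{fat}(\gamma/4),k\}\log^2(2k/\gamma),\qquad0<\gamma<1.\tag{2}$$

### 2.3 Total variation stability and the ERM oracle

**Definition 2 (TV stability).** A learner is $\rho$-TV-stable if the laws of its output model on any two datasets related by one edit are within total variation distance $\rho$.

An exact procedure that changes its model with probability at most $\rho$ couples these two laws. Its learner is therefore $\rho$-TV-stable.

A *probe* is a pair $p=(z,\tau)\in\mathcal Z\times[0,1)$, and we write $b(w,p)=\mathbf 1[f(w,z)>\tau]$. The *pseudo-dimension* of the loss class is the VC dimension of $\{b(w,\cdot):w\in\mathcal W\}$.

**Definition 3 (ERM oracle).** The oracle receives a possibly empty dataset $S$, probes $p_i$ and real weights $c_i$. It returns a model that minimizes
$$\sum_{z\in S}f(w,z)+\sum_ic_i\,b(w,p_i)$$
up to additive error $1$. Its answer is a fixed measurable function of its input.

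For binary classification with the zero-one loss, $b(w,(z,\tau))=f(w,z)$, and a negative weight amounts to a flipped label. The oracle is then ordinary weighted ERM, and the pseudo-dimension is the VC dimension.

## 3 Main results

Define
$$\Psi(m)=\sup_{\gamma>0}\gamma\min\Big\{1,\frac{\mathrm{fat}(\gamma)}m\Big\},\qquad
\Phi(n,\rho)=\sup_{\gamma>0}\gamma\min\Big\{1,\sqrt{\frac{\mathrm{fat}(\gamma)}n}+\frac{\mathrm{fat}(\gamma)}{\rho n}\Big\}.$$

**Theorem 1 (Main theorem).** For every class $\mathcal H$, loss satisfying (1), regularizer, and $1/n\le\rho\le1$, there are a learning algorithm and an unlearning algorithm with the following properties.

1. They satisfy exact unlearning throughout the stream.
2. At every time, the expected excess empirical risk is $O(\Psi(\rho n)\log^4(2\rho n))$. On $n$ independent samples, the expected excess population risk is $O(\Phi(n,\rho)\log^4n)$.
3. With probability at least $1-\rho$, an edit takes $O(1)$ lookups and coin flips and leaves the model unchanged. Otherwise it costs $O(1)$ runs of the learning algorithm.

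**Theorem 2 (Lower bound).**

1. Let $f$ be any loss with values in $[0,1]$, take $h_w=f(w,\cdot)$, and let $1/n\le\rho\le1/2$. There is a regularizer for which every $\rho$-TV-stable learner has expected excess empirical risk at least $\Psi(\rho n)/32$ on some dataset.
2. Let $\mathcal H$ be any class of $[0,1]$-valued predictors, with loss $|h(x)-y|$ and labels in $[0,1]$, and let $0<\rho\le1$. Every $\rho$-TV-stable learner, proper or not, has worst-case expected excess population risk at least $\Phi(n,\rho)/16$. For binary classes, binary labels suffice.

**Examples.** The two theorems give the following minimax rates for the absolute loss, up to logarithmic factors. In the first two rows, $d\le n$.

| Class | Excess population risk (capped at $1$) | Smallest $\rho$ that keeps the statistical rate |
|---|---|---|
| VC dimension $d$ | $\sqrt{d/n}+d/(\rho n)$ | $\sqrt{d/n}$ |
| Unit-norm linear predictors on the unit ball of $\mathbb R^d$ | $n^{-1/2}+\min\{(\rho n)^{-1/2},\sqrt d/(\rho n)\}$ | $\sqrt{d/n}$ |
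| $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, $p\le1$ | $n^{-1/2}+(\rho n)^{-1}$ | $n^{-1/2}$ |
| $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, $1<p<2$ | $n^{-1/2}+(\rho n)^{-1/p}$ | $n^{p/2-1}$ |
| $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, $p\ge2$ | $(\rho n)^{-1/p}$ | $1$ |

Monotone functions on the line have $p=1$. Hölder functions of smoothness $s$ in $D$ variables have $p=D/s$. The second row contains the expression that [UMR+21] obtained for stable smooth convex learning. For linear predictors, Theorem 1 attains it with any Lipschitz loss, convex or not.

**Scope of the lower bound.** Theorem 2 concerns the computational model of [UMR+21], in which changing the model costs a retraining. It does not limit special-purpose methods that change the model cheaply after every edit.

**Training time.** The learner of Theorem 1 enumerates covers and can take exponential time. The next theorem measures cost directly against ordinary training.

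**Theorem 3 (Reduction to ERM).** Let $r=0$, let the loss class have pseudo-dimension at most $d$, where $1\le d\le n$, and let $8/n\le\alpha\le1$. There is an exact unlearning procedure with expected excess empirical risk at most $\alpha$ such that:

1. training makes $O(\log n)$ oracle calls;
2. an edit calls the oracle with probability $O(d^2\log^5n/(\alpha n))$, and otherwise leaves the model unchanged;
3. the expected number of oracle calls per edit is $O(d^2\log^6n/(\alpha n))$.

In particular, expected excess population risk $O(\sqrt{d/n})$ is attainable with $\tilde O(d^{3/2}/\sqrt n)$ expected calls per edit.

**Comparison with retraining.** Retraining makes one call per edit. Subsampling makes about $d/(\alpha^2n)$ calls, which is a constant at the statistical accuracy $\alpha\asymp\sqrt{d/n}$. Theorem 3 makes a vanishing number of calls at that accuracy once $n\gg d^3\,\mathrm{polylog}\,n$. For classification, Theorem 2 shows that its retraining probability is optimal up to a factor $\tilde O(d)$.

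## 4 Main ideas

### 4.1 Selecting one scale at a time

Selecting stably from $e^\Lambda$ candidates costs excess risk about $\Lambda/(\rho n)$. If their losses differ by at most $\gamma$ on every possible record, the cost falls to $\gamma\Lambda/(\rho n)$. This suggests descending a hierarchy of covers, scoring each cell by its best descendant. Scale $\gamma$ would then cost about $\gamma\,\mathrm{fat}(\gamma)/(\rho n)$.

The difficulty is that a learnable class need not have finite sup-norm covers. We can build covers on a subsample, but two models that are close on the subsample may differ greatly on the edited record. We therefore *clip* the increments between consecutive scales. This enforces the required sensitivity everywhere. Clipping first becomes active at scale $\gamma$ on about a $\mathrm{fat}(\gamma)/(\rho n)$ fraction of the records, and it changes their losses by $O(\gamma)$. Its cost thus matches the cost of selection.

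### 4.2 Localizing with an oracle

The oracle algorithm maintains a reference model that is close to some nearly optimal model. It draws probes and solves ERM with a random penalty for disagreeing with the reference on each probe. It retains only the *pattern* of disagreements, and fits a new reference to that pattern.

Each stage doubles the number of probes and halves the distance bound. The pattern therefore has only $\tilde O(d)$ nonzero entries on average. This sparsity controls both the bias from the penalties and the probability of retraining.

### 4.3 Unlearning via renewal

Shifting the noise in favour of the current pattern gives that pattern a margin which no single edit can overturn. For exponential noise and a sparse pattern, the shift decreases the density by a factor $\kappa$ close to one. We make the shift with probability $\kappa$.

The remaining probability must fill the region that the shifts do not reach. Sampling that region by rejection would take about $1/(1-\kappa)$ retrainings and cancel the saving. This is the obstacle to maximal coupling described in [UMR+21]. We instead move the noise *backwards* along the same direction, to the last step at which the pattern is unchanged. A geometric series shows that this fills the missing region with exactly the right density. Binary search finds the step.

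## 5 Algorithms

The propositions in this section are proved in Appendices A and B.

### 5.1 TV-stable learning algorithms

#### 5.1.1 *clipped-chaining*

Assume $\rho n\ge4$. Fix a depth $L\ge1$, and put
$$N=\lfloor\rho n/4\rfloor,\qquad\gamma_j=2^{-j},\qquad\Lambda_j=1+\ln\mathcal N(\gamma_j/4,2N),$$
$$\Gamma=\sum_{j=1}^L\sqrt{\gamma_j\Lambda_j},\qquad\epsilon_j=\frac{\rho\sqrt{\gamma_j\Lambda_j}}{2\Gamma},\qquad\beta_j=\frac{\epsilon_j}{24\gamma_j}.$$
Note that $\sum_j\epsilon_j=\rho/2$.

**Algorithm 1: *clipped-chaining*.** All choices in steps 2–4 are fixed functions of $R$.

1. Draw a list $R$ of $N$ independent uniform records from $S$. Let $d_R(w,w')=\max_{z\in R}|f(w,z)-f(w',z)|$.
2. For each $j\le L$, take a maximal set $V_j\subseteq\mathcal W$ with pairwise $d_R$-distances greater than $\gamma_j$. Assign to each $w$ a point $\pi_j(w)\in V_j$ within distance $\gamma_j$. The *level-$j$ cells* are the classes of models that share $(\pi_1(w),\dots,\pi_j(w))$. They form a tree with root $\mathcal W$.
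3. Set $\phi_{\mathcal W}\equiv1/2$. For a level-$j$ cell $c$ with parent $\bar c$, let $\phi_c(z)$ be the value $f(\pi_j(w),z)$, for $w\in c$, clipped to $[\phi_{\bar c}(z)-6\gamma_j,\ \phi_{\bar c}(z)+6\gamma_j]$.
4. In each leaf $c$, choose $w_c$ with $r(w_c)\le\inf_{w\in c}r(w)+\gamma_L$.
5. Give each leaf the score $Q_S(c)=\sum_{z\in S}\phi_c(z)+n\,r(w_c)$. Give each other cell the minimum score of its children.
6. Start at $c_0=\mathcal W$. For $j=1,\dots,L$, choose a child $c_j$ of $c_{j-1}$ with probability proportional to $\exp(-\beta_jQ_S(c_j))$.
7. Save $R$ and the path. Output $w_{c_L}$.

**Proposition 1.** The expected excess empirical risk of Algorithm 1 is $O(2^{-L}+\Gamma^2/(\rho n))$.

#### 5.1.2 *localized-ERM*

Fix $1\le\sigma\le n$ and an integer $T\ge1$ with $2^T\le n$. Put $\lambda=2\sigma T$ and $N_j=2^j$. A *random probe* consists of a uniform record of $S$ and an independent uniform threshold in $\{0,1/n,\dots,(n-1)/n\}$.

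**Algorithm 2: *localized-ERM*.** Start from a fixed model $w_0$. For $j=1,\dots,T$:

1. Draw independent random probes $p^j_1,\dots,p^j_{N_j}$. Define the pattern $A_j(w)\in\{0,1\}^{N_j}$ by
$$A_j(w)_i=\mathbf 1[b(w,p^j_i)\ne b(w_{j-1},p^j_i)].$$
2. Draw $u^j=(u^j_0,\dots,u^j_{N_j})$ with independent exponential coordinates of mean $\sigma$. Put $\theta^j_i=\lambda+u^j_0-u^j_i$ for $1\le i\le N_j$.
3. Call the oracle on the objective $n\hat F_S(w)+\langle\theta^j,A_j(w)\rangle$. Let $\hat w_j$ be its answer, and set $a_j=A_j(\hat w_j)$.
4. Call the oracle, with the empty dataset, on $2\|A_j(w)-a_j\|_1$. Let $w_j$ be its answer.
5. Save the probes, $u^j$, $a_j$ and $w_j$. Discard $\hat w_j$.

Output $w_T$.

Each coordinate $A_j(w)_i$ is affine in $b(w,p_i^j)$, so both calls have the form in Definition 3, up to additive constants. The objective in step 4 takes even integer values and has minimum zero. Hence $A_j(w_j)=a_j$.

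Write $|a|=\|a\|_1$, and let $K=C_0\,d\ln n\ge2$ for a sufficiently large universal constant $C_0$.

**Proposition 2.** Algorithm 2 satisfies
$$\mathbb E\hat F_S(w_T)-\inf\hat F_S\le\frac{6\sigma KT^2}n+\frac K{2^T}+\frac2n,\qquad\sum_{j=1}^T\mathbb E|a_j|\le6KT.$$

### 5.2 Unlearning algorithms

**Coupling the samples.** Both learners store independent uniform draws from $S$. We update them with the with-replacement analogue of the mini-batch coupling in [UMR+21]. On a deletion, redraw every occurrence of the deleted record uniformly from $S'$. On an insertion, replace each draw by the new record independently with probability $1/|S'|$. Thresholds are kept.

The resulting draws are independent and uniform on $S'$. A list of $M$ draws changes with probability at most $2M/n$. One dictionary lookup or one coin flip decides whether it changes.

#### 5.2.1 Unlearning for *clipped-chaining*

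**Algorithm 3.** Let $z$ be the edited record. Put $\xi=1$ for an insertion and $\xi=-1$ for a deletion.

1. Update $R$. If it changes, rerun steps 2–7 of Algorithm 1 on $S'$ and stop.
2. Draw independent uniform $U_1,\dots,U_L\in[0,1]$. If $U_j\le e^{-\epsilon_j}$ for all $j$, stop.
3. Otherwise compute the scores for $S$ and $S'$. For $j=1,\dots,L$, let
$$\Delta_j=Q_{S'}(c_j)-Q_S(c_j)-\xi\,\phi_{c_{j-1}}(z).$$
At the first $j$, if any, with $U_j>\exp(-\beta_j(\Delta_j+12\gamma_j))$, redraw $c_j,\dots,c_L$ as in Algorithm 1 on $S'$.

Step 2 needs only one coin, of bias $e^{-\rho/2}$. If the coin fails, the $U_j$ are drawn from their conditional law.

**Proposition 3.** Algorithms 1 and 3 satisfy exact unlearning. With probability at least $1-\rho$, Algorithm 3 stops at step 2.

#### 5.2.2 Unlearning for *localized-ERM*

For a pattern $a\in\{0,1\}^M$, define
$$v(a)=4\,(1,2a)\in\mathbb R^{M+1},\qquad\kappa(a)=\exp\big(-4(1+2|a|)/\sigma\big).$$

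**Algorithm 4.**

1. Independently for each stage $j$, do one of the following.
   - *Advance*, with probability $\kappa(a_j)$. Replace $u^j$ by $u^j+v(a_j)$.
   - *Renew*, otherwise. Find the largest integer $k\ge0$ such that the noise $u^j-k\,v(a_j)$ is nonnegative and still produces the pattern $a_j$. The test uses the old dataset, probes and reference $w_{j-1}$. Replace $u^j$ by this noise.
2. Update the probes.
3. If every stage advanced and no probe changed, stop. Otherwise rerun Algorithm 2 on $S'$ with the current probes and noise.

**Proposition 4.** Algorithms 2 and 4 satisfy exact unlearning. Let
$$q=\frac{2^{T+2}}n+\frac{52KT}\sigma.$$
An edit calls the oracle with probability at most $q$, and makes $O(q\log n)$ calls in expectation.

## 6 Proofs of main results

### 6.1 Proof of Theorem 1

Let $\omega=\sup_{z,w,w'}|h_w(z)-h_{w'}(z)|$. If $\omega=0$, the data are irrelevant and the task is to minimize the known function $r$, so we exclude this case.

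Subtract from $h_w(z)$ and $f(w,z)$ their infima over $w$, and divide $h$, $f$ and $r$ by $\omega$. This preserves (1) and the range $[0,1]$. It scales all excess risks, $\Psi$ and $\Phi$ by the same factor. We may thus assume $\omega=1$, so that $\mathrm{fat}(\gamma)\ge1$ for all $\gamma<1/2$. With $m=\rho n$, this gives $\Psi(m)\ge1/(2m)$.

If $m<4$, a fixed near-minimizer of $r$ meets the bounds. Otherwise use Algorithms 1 and 3 with $L=\lceil\log_2m\rceil$. Proposition 3 gives claims 1 and 3. By (2),
$$\gamma_j\Lambda_j\lesssim\gamma_j\big(1+\min\{\mathrm{fat}(\gamma_j/16),m\}\big)\log^2(2m)\lesssim m\Psi(m)\log^2(2m).$$
Hence $\Gamma^2/m\lesssim\Psi(m)\log^4(2m)$. Also $2^{-L}\le2\Psi(m)$. Proposition 1 now gives the empirical bound.

The expected excess population risk is at most the expected excess empirical risk plus $\mathbb E\sup_w(F(w)-\hat F_S(w))$. Symmetrization and Dudley's chaining bound [vdVW96], with $J=\lceil\log_2n\rceil$, bound the latter by a constant times
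$$2^{-J}+\sum_{j=1}^J\gamma_j\sqrt{\frac{1+\ln\mathcal N(\gamma_j,n)}n}\ \lesssim\ \log^2n\cdot\sup_\gamma\gamma\min\Big\{1,\sqrt{\frac{\mathrm{fat}(\gamma)}n}\Big\}.$$
Here we used (2) and the fact that the last supremum is at least $1/(2\sqrt n)$. Both that supremum and $\Psi(\rho n)$ are at most $\Phi(n,\rho)$. ∎

### 6.2 Proof of Theorem 2

Fix $\gamma$-shattered points $z_1,\dots,z_k$ with witnesses $t_i$. For a predictor $h$, put $v_i=h(z_i)-t_i$. For $s\in\{\pm1\}$, define
$$\psi_s(v)=\max\{|v|,\gamma\}-sv.$$
This function is nonnegative and vanishes when $sv\ge\gamma$. Thus, for each $s\in\{\pm1\}^k$, the minimum of $\sum_i\psi_{s_i}(v_i)$ over $\mathcal H$ is zero. Moreover, $\psi_1+\psi_{-1}\ge2\gamma$.

We use Assouad's argument. Suppose that the output laws $P_s$ and $P_{s'}$ are within total variation $1/2$ whenever $s$ and $s'$ differ in a single coordinate $i$. They share mass at least $1/2$, so
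$$\mathbb E_{P_s}\psi_{s_i}(v_i)+\mathbb E_{P_{s'}}\psi_{s'_i}(v_i)\ge\gamma.$$
Summing over $i$ and averaging over $s$ shows that some $s$ has
$$\mathbb E_{P_s}\sum_i\psi_{s_i}(v_i)\ge k\gamma/2.\tag{3}$$

**Part 1.** Assume $\Psi(\rho n)>0$, and choose $\gamma$ attaining at least half of the supremum that defines it. Take
$$k=\min\{\mathrm{fat}(\gamma),\lceil\rho n\rceil\},\qquad M=\lfloor1/(2\rho)\rfloor.$$
Then $M\ge1/(4\rho)$ and $Mk\le n$. Let $S^s$ contain $n$ copies of $z_1$, and $M$ further copies of $z_i$ for each $i$ with $s_i=-1$. Its size lies in $[n,2n]$. Use the regularizer
$$r(w)=1-f(w,z_1)+\frac M{2n}\sum_i\psi_1(v_i).$$
Since $\psi_{-1}(v)=\psi_1(v)+2v$, the excess empirical risk on $S^s$ equals $\frac M{2n}\sum_i\psi_{s_i}(v_i)$.

Flipping one sign takes $M$ edits, so it changes the output law by at most $M\rho\le1/2$. By (3), on some $S^s$ the expected excess risk is at least
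$$\frac{Mk\gamma}{4n}\ge\frac{k\gamma}{16\rho n}\ge\frac{\Psi(\rho n)}{32}.$$

**Part 2.** Fix $\gamma$ with $\mathrm{fat}(\gamma)\ge1$. Take $k=\min\{\mathrm{fat}(\gamma),n\}$ shattered inputs $x_i$, and put
$$\eta=\tfrac12\min\big\{1,\max\{\sqrt{k/n},\ k/(\rho n)\}\big\}.$$
Under $\mathcal D_s$ the input is a uniform $x_i$, and its label is:

- a uniform bit, with probability $1-\eta$;
- $t_i+\gamma$ or $t_i-\gamma$, with probability $\eta/4$ each;
- $(1+s_i)/2$, with probability $\eta/2$.

These labels lie in $[0,1]$. For binary classes we take $\gamma=t_i=1/2$, so they are binary.

Clipping predictions to $[0,1]$ preserves stability and cannot increase the loss. For such predictions, a uniform bit has expected loss $1/2$. Also $|v-\gamma|+|v+\gamma|=2\max\{|v|,\gamma\}$. The excess population risk is therefore $\frac\eta{2k}\sum_i\psi_{s_i}(v_i)$.

Flipping $s_i$ moves mass $\eta/(2k)$ between $(x_i,0)$ and $(x_i,1)$. This gives two bounds on the distance between the output laws.

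First, the two samples can be coupled to differ in $n\eta/(2k)$ records on average. A replacement is two edits, so stability bounds the distance by $\rho n\eta/k$.

Second, both affected atoms have mass at least $(1-\eta)/(2k)$. The $\chi^2$-divergence between the two data distributions is therefore at most $2\eta^2/k$, and so is the KL divergence. Pinsker's inequality bounds the distance by $\eta\sqrt{n/k}$.

The smaller of the two bounds is at most $1/2$. By (3), under some $\mathcal D_s$ the expected excess risk is at least
$$\frac{\eta\gamma}4\ge\frac\gamma{16}\min\Big\{1,\sqrt{\frac{\mathrm{fat}(\gamma)}n}+\frac{\mathrm{fat}(\gamma)}{\rho n}\Big\}.$$
Take the supremum over $\gamma$. ∎

### 6.3 Proof of Theorem 3

Put $T=\lceil\log_2(4K/\alpha)\rceil=O(\log n)$ and $\sigma=\alpha n/(12KT^2)$.

If $\sigma<1$, then $\alpha n\lesssim d\log^3n$. Calling the oracle afresh after each edit then meets all three claims, with excess risk at most $1/n$.

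Otherwise $1\le\sigma\le n$ and $2^T\le8K/\alpha\le n$, so Algorithms 2 and 4 apply. Proposition 2 bounds the excess risk by $\alpha/2+\alpha/4+2/n\le\alpha$. In Proposition 4,
$$q\le\frac{32K+624K^2T^3}{\alpha n}\lesssim\frac{d^2\log^5n}{\alpha n}.$$
Training makes $2T$ calls. This proves the three claims.

Finally, $\mathbb E\sup_w|F(w)-\hat F_S(w)|\lesssim\sqrt{d/n}$ for $[0,1]$-valued classes of pseudo-dimension $d$ [vdVW96]. Taking $\alpha\asymp\sqrt{d/n}$ gives the last assertion. ∎

## 7 Discussion

Up to logarithmic factors, the fat-shattering dimension determines the price of rare retraining. For classes of finite pseudo-dimension, an ERM oracle suffices to attain the optimal dependence on $n$ and $\alpha$. Three questions remain open.

1. **Optimal oracle complexity.** Theorem 3 loses a factor of $d$ against the lower bound, and it does not cover classes of infinite pseudo-dimension. We do not know whether the rate of Theorem 1 is attainable with $\tilde O(\rho)$ oracle calls per edit.
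2. **Other losses.** Our lower bounds concern the absolute loss, or an arbitrary loss with its worst regularizer. Particular problems can be easier. The squared loss, for example, calls for a localized version of $\Psi$.
3. **Weaker assumptions.** We assume that requests do not depend on earlier outputs. The exactness of Algorithm 4 also relies on the oracle's optimization guarantee, so it does not extend as it stands to heuristic solvers.

## References

- [ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- [ABM19] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. *NeurIPS*, 2019.
- [BBD+24] A. Block, M. Bun, R. Desai, A. Shetty, Z. S. Wu. Oracle-efficient differentially private learning with public data. *NeurIPS*, 2024.
- [BBNS19] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.
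- [BCC+21] L. Bourtoule et al. Machine unlearning. *IEEE S&P*, 2021.
- [BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *RANDOM*, 2013.
- [CL99] N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.
- [DF18] C. Dwork, V. Feldman. Privacy-preserving prediction. *COLT*, 2018.
- [DF20] Y. Dagan, V. Feldman. PAC learning with stable and private predictions. *COLT*, 2020.
- [GGVZ19] A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. *NeurIPS*, 2019.
- [GKK+23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, C. Zhang. Ticketed learning–unlearning schemes. *COLT*, 2023.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
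- [NA26] T. Nguyen-Tang, R. Arora. Exact unlearning in reinforcement learning. arXiv:2606.04182, 2026.
- [NRW19] S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. *FOCS*, 2019.
- [Oss87] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 1987.
- [RKL26] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- [UA23] E. Ullah, R. Arora. From adaptive query release to machine unlearning. *ICML*, 2023.
- [UMB+24] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: power and limitations. *NeurIPS*, 2024.
- [UMR+21] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021. arXiv:2102.13179.
- [vdVW96] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

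## A Proofs for Section 5.1

We begin with a standard double-sampling bound.

**Lemma 1.** Let $R$ consist of $N$ independent draws from a finitely supported distribution $\mu$. Define
$$\delta_\gamma(R)=\sup_{d_R(w,w')\le\gamma}\mu\{z:|f(w,z)-f(w',z)|>2\gamma\}.$$
Then $\mathbb E\delta_\gamma(R)\lesssim(1+\ln\mathcal N(\gamma/4,2N))/N$.

*Proof.* Let $t\ge8/N$, and let $R'$ be an independent copy of $R$. If $\delta_\gamma(R)>t$, choose a witnessing pair $w,w'$. By Chebyshev's inequality, with probability at least $1/2$ their losses differ by more than $2\gamma$ at $tN/2$ or more positions of $R'$.

Condition on the $N$ unordered pairs of corresponding draws, and fix a $\gamma/4$-cover on these $2N$ points. On the event just described, two cover elements differ by at most $3\gamma/2$ throughout $R$, and by more than $3\gamma/2$ at $tN/2$ or more positions of $R'$. For two fixed cover elements, this has probability at most $2^{-tN/2}$ under independent swaps within the pairs. Hence
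$$\Pr[\delta_\gamma(R)>t]\le2\,\mathcal N(\gamma/4,2N)^2\,2^{-tN/2}.$$
Integrate the minimum of this bound and $1$ over $t$. ∎

**Proof of Proposition 1.** Let $\mu$ be uniform on $S$. If a leaf $c$ descends from a level-$(j-1)$ cell $\bar c$, clipping gives
$$|\phi_c(z)-\phi_{\bar c}(z)|\le6\sum_{i\ge j}\gamma_i=12\gamma_j\qquad\text{for every }z\in\mathcal Z.\tag{4}$$

*Approximation error.* Fix $w$, and let $\phi_0,\dots,\phi_L$ be the functions of the cells containing it. Call level $j\ge1$ *bad* for $z$ if $|f(w,z)-f(\pi_j(w),z)|>2\gamma_j$. This event has $\mu$-probability at most $\delta_{\gamma_j}(R)$.

Before the first bad level, no clipping occurs and $|\phi_i(z)-f(w,z)|\le2\gamma_i$. Indeed, the inequality holds at $i=0$. If it holds at $i-1$ and level $i$ is not bad, the unclipped increment is at most $2\gamma_{i-1}+2\gamma_i=6\gamma_i$.

If the first bad level is $j$, then (4) gives $|\phi_L(z)-f(w,z)|\le12\gamma_j+2\gamma_{j-1}=16\gamma_j$. If there is no bad level, the error is at most $2\gamma_L$. Thus, simultaneously for all $w$,
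$$\mathbb E_{z\sim\mu}|\phi_L(z)-f(w,z)|\le e(R):=2\gamma_L+16\sum_{j=1}^L\gamma_j\delta_{\gamma_j}(R).$$
Since $|S|\le2n$, every leaf $c$ and every $w\in c$ satisfy
$$\hat F_S(w_c)-2e(R)\le Q_S(c)/n\le\hat F_S(w)+2e(R)+\gamma_L.$$
The root has the minimum leaf score, so
$$\hat F_S(w_{c_L})-\inf\hat F_S\le\frac{Q_S(c_L)-Q_S(c_0)}n+4e(R)+\gamma_L.\tag{5}$$
We have $N\ge\rho n/8$ and $\sum_j\gamma_j\Lambda_j\le\Gamma^2$. Lemma 1 therefore gives $\mathbb Ee(R)\lesssim\gamma_L+\Gamma^2/(\rho n)$.

*Selection error.* A distribution $P(c)\propto e^{-\beta Q(c)}$ on $M$ items satisfies
$$\beta\,\mathbb E_PQ=\mathrm{Entropy}(P)-\ln\sum_ce^{-\beta Q(c)}\le\ln M+\beta\min Q.$$
A level-$(j-1)$ cell has at most $|V_j|\le\mathcal N(\gamma_j/2,N)\le e^{\Lambda_j}$ children, and its score is their minimum. Hence
$$\mathbb E[Q_S(c_L)-Q_S(c_0)]\le\sum_j\frac{\Lambda_j}{\beta_j}=\frac{48\,\Gamma^2}\rho.$$
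Substitute both estimates into (5). ∎

**Proof of Proposition 2.** For the analysis only, choose $\hat w_0$ with $\hat F_S(\hat w_0)\le\inf\hat F_S+1/n$. Let $D_j$ be the probability that $b(\hat w_j,p)\ne b(w_j,p)$ for a fresh random probe $p$.

For $j\ge1$, these two models agree on all probes of stage $j$. Apply Lemma 1 to the binary class $\{b(w,\cdot)\}$ with $\gamma=1/4$. By Sauer's lemma, this class has at most $(2N_j+1)^d$ restrictions to $2N_j$ probes. For large enough $C_0$ we obtain
$$\mathbb ED_j\le\frac K{2N_j},\qquad0\le j\le T.\tag{6}$$
The case $j=0$ holds because $N_0=1$ and $K\ge2$.

Let $X_j=|A_j(\hat w_{j-1})|$. The probes of stage $j$ are independent of the earlier stages, so $\mathbb EX_j=N_j\,\mathbb ED_{j-1}\le K$. Also, $X_j$ is independent of $u^j$.

Compare the oracle's answer with $\hat w_{j-1}$. Since $\theta_i^j\le\lambda+u_0^j$,
$$n\hat F_S(\hat w_j)+\langle\theta^j,a_j\rangle\le n\hat F_S(\hat w_{j-1})+(\lambda+u_0^j)X_j+1.$$
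In the other direction, $\theta_i^j\ge\lambda/2-(u_i^j-\lambda/2)_+$, and
$$\mathbb E\sum_{i=1}^{N_j}(u_i^j-\lambda/2)_+=N_j\,\sigma e^{-T}\le\sigma.$$
Taking expectations gives
$$n\,\mathbb E\hat F_S(\hat w_j)+\frac\lambda2\,\mathbb E|a_j|\le n\,\mathbb E\hat F_S(\hat w_{j-1})+(\lambda+\sigma)K+\sigma+1.$$
Because $\lambda\ge2\sigma\ge2$, the last three terms sum to at most $\frac52\lambda K$. Summing over $j$ yields
$$n\big(\mathbb E\hat F_S(\hat w_T)-\inf\hat F_S\big)+\frac\lambda2\sum_j\mathbb E|a_j|\le3\lambda KT.$$
Both terms on the left are nonnegative. Thus $\sum_j\mathbb E|a_j|\le6KT$, and $\hat w_T$ has expected excess risk at most $6\sigma KT^2/n$.

Finally, the thresholds have spacing $1/n$, so
$$|f(w,z)-f(w',z)|\le\Pr_\tau[b(w,(z,\tau))\ne b(w',(z,\tau))]+1/n.$$
It follows that $\hat F_S(w_T)-\hat F_S(\hat w_T)\le2D_T+2/n$. Apply (6). ∎

## B Proofs for Section 5.2

### B.1 Unlearning for *clipped-chaining*

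**Proof of Proposition 3.** The updated sample has the correct law and, given the old sample, is independent of the old path. If the sample changes, the path is drawn afresh from its correct conditional law. It remains to treat an unchanged sample. In that case the tree, the functions $\phi_c$ and the representatives are the same for $S$ and $S'$.

Fix a level-$(j-1)$ cell $\bar c$. By (4), the edit changes the score of every leaf below $\bar c$ by an amount within $12\gamma_j$ of $\xi\phi_{\bar c}(z)$. The same is true of any minimum of these scores. Hence $|\Delta_j|\le12\gamma_j$, and the acceptance threshold in step 3 lies in $[e^{-\epsilon_j},1]$. Step 2 therefore stops only when all the tests of step 3 would accept. We may analyze the algorithm as if it always ran those tests.

Write $P_S(\cdot\mid\bar c)$ for the law of the next cell. The probability that the old child is $c$ and is accepted equals
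$$P_S(c\mid\bar c)\exp\big(-\beta_j(Q_{S'}(c)-Q_S(c)-\xi\phi_{\bar c}(z)+12\gamma_j)\big)=\zeta\,P_{S'}(c\mid\bar c),$$
where $\zeta$ does not depend on $c$. With the remaining probability $1-\zeta$, the child and its continuation are drawn afresh under $S'$.

Given acceptance of $c$, the old continuation below $c$ still has its law under $S$. Backward induction on $j$ shows that the later tests transform it to its law under $S'$. The whole path therefore has the correct law.

The sample changes with probability at most $2N/n\le\rho/2$. Step 2 fails to stop with probability $1-e^{-\rho/2}\le\rho/2$. ∎

### B.2 Unlearning for *localized-ERM*

Fix a stage, its $M$ probes and its reference model, and drop the stage index. Let $a_S(u)$ be the pattern of the oracle's answer for dataset $S$ and noise $u\in\mathbb R_+^{M+1}$.

**Lemma 2 (Advancing certifies the pattern).** If $a_S(u)=a$, and $S'$ equals $S$ or differs from it by one edit, then $a_{S'}(u+v(a))=a$.

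*Proof.* Let $\hat w$ be the oracle's answer at $(S,u)$, and let $w$ be any model with $A(w)\ne a$. At $(S,u)$, the objective at $w$ minus the objective at $\hat w$ is at least $-1$.

The shift raises $\theta_i$ by $4$ when $a_i=0$ and lowers it by $4$ when $a_i=1$. It thus increases this difference by $4\|A(w)-a\|_1\ge4$. The edit decreases the difference by at most $1$. At $(S',u+v(a))$, the model $w$ is therefore worse than $\hat w$ by at least $2$, and the oracle cannot return it. ∎

Let $C_a=\{u\in\mathbb R_+^{M+1}:a_S(u)=a\}$, and let $g$ be the density of the noise.

**Lemma 3 (Renewal coupling).** The advance-or-renew step maps $C_a$ into itself and preserves the measure $g(u)\,du$ on $C_a$. A renewal from $u$ can be computed with $O(\log(2+u_0))$ oracle calls.

*Proof.* Write $v=v(a)$ and $\kappa=\kappa(a)$. Then $g(u+v)=\kappa g(u)$ for all $u\ge0$.

Lemma 2 with $S'=S$ gives $C_a+v\subseteq C_a$. For $u\in C_a$, the integers $k\ge0$ with $u-kv\in C_a$ therefore form an initial interval. They satisfy $k\le u_0/4$, so binary search finds the largest with $O(\log(2+u_0))$ calls.

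It also follows that $C_a$ is the disjoint union of the sets $B+kv$ for $k\ge0$, where $B=C_a\setminus(C_a+v)$. Renewal sends $y+kv$ to $y\in B$.

Advancing produces the density $\kappa g(y-v)=g(y)$ at each $y\in C_a+v$. Renewal produces, at each $y\in B$, the density
$$(1-\kappa)\sum_{k\ge0}g(y+kv)=(1-\kappa)\sum_{k\ge0}\kappa^kg(y)=g(y).$$
The sets $C_a+v$ and $B$ partition $C_a$, which proves the claim. ∎

**Proof of Proposition 4.** *Exactness.* The state of Algorithm 2 is a deterministic function of the dataset, the probes and the noise.

Condition on the old probes. Each reference $w_j$ is a function of $a_1,\dots,a_j$, because step 4 of Algorithm 2 does not read the dataset. The noise vectors that yield a given sequence $(a_1,\dots,a_T)$ therefore form a product set $C_{a_1}^1\times\dots\times C_{a_T}^T$.

By Lemma 3, step 1 of Algorithm 4 preserves the product density on each such set. These sets partition the noise space. Hence the new noise has the original product law and is independent of the old probes. Step 2 uses independent randomness. After it, the probes and the noise have exactly the joint law used by Algorithm 2 on $S'$.

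If the algorithm reruns training, its state is the correct function of these variables. Suppose instead that every stage advanced and no probe changed. By Lemma 2 and induction on $j$, training on $S'$ with the new noise would reproduce every $a_j$ and $w_j$. The stored state is again the correct one.

*Cost.* There are fewer than $2^{T+1}$ probes, so they change with probability at most $2^{T+2}/n$. By Proposition 2, the expected number of renewing stages is
$$\sum_j\mathbb E[1-\kappa(a_j)]\le\frac{4T+8\sum_j\mathbb E|a_j|}\sigma\le\frac{52KT}\sigma.$$
The oracle is therefore called with probability at most $q$.

A rerun takes $2T=O(\log n)$ calls. A renewal of stage $j$ takes $O(\log(2+u_0^j))=O(\log n+u_0^j/n^3)$ calls, and $\mathbb Eu_0^j=\sigma\le n$. The expected total is $O(q\log n+T/n^2)=O(q\log n)$. ∎
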